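\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{definition}{Definition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{\Large\bf Role of the Linear Transformation in the Complexity of a Kernel-Based Interior Point Algorithm for the Semidefinite Linear Complementarity Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract.}
\emph{Abdessemed, Benacer and Boudiaf gave an $O(\sqrt n(\log n)^2\log(n/\epsilon))$ iteration bound for a large-update algorithm for the monotone semidefinite linear complementarity problem, and tested the algorithm on Lyapunov and two-sided transformations. We show that, for a fixed update parameter, the factor $\sqrt n$ is necessary on the first class and can be removed on the second. For a Lyapunov transformation, we construct semidefinite least squares instances with a central starting point on which reducing the gap by a constant factor takes $\Omega(\sqrt n)$ iterations. This holds for every step size rule that does not increase the barrier function, including exact line search. For every monotone $L(X)=AXA^T$, however ill-conditioned, suitable step sizes give $O((\log n)^2+\log(n\mu^0/\epsilon))$ iterations, provided that the threshold is $\Theta(n)$ and the eigenvalues of $X^0Y^0$ have bounded ratio.}

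\section{Introduction}

Write $S^n$ for the space of real symmetric matrices of order $n$. Given a linear transformation $L:S^n\to S^n$ and $Q\in S^n$, the semidefinite linear complementarity problem (SDLCP) asks for $X,Y\in S^n$ with
\begin{equation}\label{sdlcp}
X\succeq0,\quad Y\succeq0,\quad Y=L(X)+Q,\quad X\bullet Y=\Tr(XY)=0.
\end{equation}
We always assume that $L$ is monotone, that is, $X\bullet L(X)\ge0$ for all $X$.

Interior point methods for this problem go back to Kojima, Shindoh and Hara \cite{ksh}. Short-step methods take $O(\sqrt n\log(n/\epsilon))$ iterations; see \cite{at}, and \cite{da} for least squares problems. Large-update methods based on kernel functions were developed in \cite{prt,ber}, and the best bounds there are larger by a factor $\log n$.

A kernel function is a strictly convex function $\psi$ on $(0,\infty)$ with $\psi(1)=\psi'(1)=0$ that tends to infinity at both ends. Abdessemed, Benacer and Boudiaf \cite{abb} introduced
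\begin{equation}\label{kernel}
\psi(t)=t^2+\frac1{2t^2}-\frac52+e^{1/t-1}
\end{equation}
and obtained a bound of $O(\sqrt n(\log n)^2)$ inner iterations per update of the barrier parameter. Our results hold for every kernel function $\psi\in C^3$ such that
\begin{equation}\label{h}
h(t):=\psi'(t)/t\quad\text{satisfies}\quad h'(t)>0,\quad h(t)<2\qquad(t>0).
\end{equation}
This covers (\ref{kernel}), where $h(t)=2-t^{-4}-t^{-3}e^{1/t-1}$, and also the logarithmic kernel.

The test problems of \cite{abb} belong to two classes. Their first example has a two-sided transformation $L(X)=AXA^T$. The other two have a Lyapunov transformation, as in the optimality conditions
\begin{equation}\label{sdls}
L(X)=\tfrac12(A^TAX+XA^TA),\qquad Q=-\tfrac12(A^TB+B^TA)
\end{equation}
of the semidefinite least squares (SDLS) problem $\min_{X\succeq0}\|AX-B\|_F$; see \cite{kr}. In both classes $L$ is described by a single matrix, and the reported iteration counts are small. We ask how far the bound can be improved on these classes, and find opposite answers.
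\begin{itemize}
\item For SDLS, the bound per update cannot be improved by more than the factor $(\log n)^2$. From a central starting point, $\Omega(\sqrt n)$ steps can be needed to reduce the gap by a constant factor, for all step sizes that keep the barrier function below a prescribed level (Theorem~\ref{lower}). The matrix $A$ is explicit and diagonal, with 32 distinct entries and polynomial condition number. The matrix $B$ comes from a limiting argument, and we do not bound its size.
\item For two-sided transformations, no power of $n$ is needed (Theorem~\ref{upper}). With threshold $\Theta(n)$ and a central starting point, a constant step size gives $O(1)$ inner iterations per update, uniformly in $n$, $A$ and $Q$. A starting point whose complementarity eigenvalues have bounded ratio costs $O((\log n)^2)$ further steps in total.
\end{itemize}

The closest lower bounds that we know concern linear optimization. For a constant-factor reduction, Todd and Ye \cite{ty} proved an $\Omega(n^{1/3})$ bound for long-step primal-dual algorithms. Mut and Terlaky \cite{mt} reached every exponent below $1/2$ for a variant of the Mizuno--Todd--Ye algorithm. The constructions in \cite{dnt,abgj} use a long range of the barrier parameter. All of these choose the linear constraints freely, whereas SDLS has none. We borrow from \cite{dnt} the idea of steering the path by many identical coordinates. Our chain of variables is in the spirit of Nesterov's tridiagonal examples for first-order methods \cite{nes}.

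The closest upper bound that we know is Vladu's $\tilde O(n^{1/3})$ iteration bound for nonnegative quadratic problems with an M-matrix \cite{vl}. If $A$ is symmetric and the starting point is central, the two-sided iteration splits into scalar ones. The difficulty in Theorem~\ref{upper} lies in nonsymmetric $A$ and noncentral starting points, where the matrices do not commute. One of our estimates adapts an argument of Kahan \cite{ka}.

Sec.~2 recalls the algorithm, and Sec.~3 gives the properties of the two transformations that we need. The lower bound is proved in Sec.~4 and the upper bound in Sec.~5. Sec.~6 concludes.

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $x^*$ for the conjugate transpose. The eigenvalues of $V\in S^n$ are $\lambda_1(V)\ge\dots\ge\lambda_n(V)$, and the barrier function is $\Psi(V)=\sum_i\psi(\lambda_i(V))$. The inverse of $\psi$ on $[1,\infty)$ is $\varrho$. For $T\in\mathbb R^{n\times m}$ we define a monotone transformation of $S^m$ by
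\[
L_T(Z)=T^TL(TZT^T)T.
\]
We use the following known result.

\begin{thm}[Maxfield and Minc \cite{mm}]\label{cp}
A positive semidefinite $4\times4$ matrix with nonnegative entries is a sum of four matrices $ff^T$ with $f\in\mathbb R^4_+$.
\end{thm}

\section{Presentation of the Problem}

Let $X,Y\succ0$ and $\mu>0$. The Nesterov--Todd scaling matrix $P=X(YX)^{-1/2}$ is the unique positive definite solution of $PYP=X$. Choose $D$ with $DD^T=P$ and put
\[
V=\frac{D^{-1}XD^{-T}}{\sqrt\mu}=\frac{D^TYD}{\sqrt\mu},\qquad
D_X=\frac{D^{-1}\Delta XD^{-T}}{\sqrt\mu},\qquad D_Y=\frac{D^T\Delta YD}{\sqrt\mu}.
\]
The search direction is defined by
\begin{equation}\label{dir}
D_X+D_Y=-\psi'(V),\qquad D_Y=L_D(D_X),
\end{equation}
or equivalently by
\begin{equation}\label{dir2}
\Delta X+P\Delta YP=-h\big((XY/\mu)^{1/2}\big)X,\qquad \Delta Y=L(\Delta X).
\end{equation}
The choice $D=P^{1/2}$ is made in \cite{abb}. Any other choice changes the scaled matrices by one orthogonal similarity and leaves the direction unchanged. A \emph{step} of size $\alpha\ge0$ leads to $(X_+,Y_+)=(X,Y)+\alpha(\Delta X,\Delta Y)$, and we require $X_+,Y_+\succ0$.

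\begin{center}
\fbox{\begin{minipage}{0.92\textwidth}
{\bf Algorithm 1} (\cite{abb}).\\
{\bf Input:} $\tau\ge1$, $\epsilon>0$, $0<\theta<1$, and $X^0,Y^0\succ0$ with $Y^0=L(X^0)+Q$ and $\Psi(V)\le\tau$ at $\mu=\mu^0=\Tr(X^0Y^0)/n$.\\
{\bf while} $n\mu\ge\epsilon$ {\bf do}\\
\hspace*{2em}$\mu:=(1-\theta)\mu$;\\
\hspace*{2em}{\bf while} $\Psi(V)>\tau$ {\bf do} solve (\ref{dir}), choose $\alpha$ and take the step.
\end{minipage}}
\end{center}

We count steps, that is, inner iterations. The next facts are standard; compare \cite{ttt}.

\begin{lem}\label{basic}
\begin{enumerate}
\item The direction is unique and depends continuously on $(L,X,Y,\mu)$.
\item For invertible $T$, the map $(X,Y)\mapsto(T^{-1}XT^{-T},T^TYT)$ carries steps for $L$ to steps for $L_T$. If $L$ is invertible, exchanging $X$ and $Y$ carries them to steps for $L^{-1}$.
\item $\Tr(X_+Y_+)\ge(1-2\alpha)\Tr(XY)$.
\item $\Psi(V)\ge n\psi\big(\sqrt{\Tr(XY)/(n\mu)}\big)$.
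\end{enumerate}
\end{lem}

\begin{proof}
Monotonicity makes $Z\mapsto Z+L_D(Z)$ invertible, which gives 1. For 2, replace $D$ in (\ref{dir}) by $T^{-1}D$ or by $D^{-T}$. Part 3 follows from
\[
\Tr(X_+Y_+)/\mu=\Tr V^2-\alpha\Tr(V^2h(V))+\alpha^2D_X\bullet D_Y,
\]
since $h<2$ and $D_X\bullet D_Y\ge0$. Part 4 is Jensen's inequality for $s\mapsto\psi(\sqrt s)$, whose derivative $h(\sqrt s)/2$ is increasing.
\end{proof}

\section{Properties of the Two Transformations}

\subsection{The Lyapunov transformation}

Split $\{1,\dots,n\}$ into 32 blocks, each of size at least $\lfloor n/32\rfloor$, and put
\begin{equation}\label{An}
A_n=\diag(a_1I,\dots,a_{32}I),\qquad a_p=n^{3(p-1)}.
\end{equation}
The next lemma finds certain sparse vector problems inside the Lyapunov transformation of $A_n$.

\begin{lem}\label{embed}
Let $n$ exceed a suitable absolute constant, let $m\le n/32$, and let $L(X)=\frac12(A_n^2X+XA_n^2)$. Suppose that
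\[
\widehat M=\Delta+\sum_{g=1}^8\ \sum_{f\in\mathcal F_g}ff^T\in S^m,
\]
where $\Delta$ is diagonal with diagonal entries in $[1/n,1]$, and each $\mathcal F_g$ is a family of vectors in $[0,\sqrt n]^m$ with pairwise disjoint supports of size at most four. Then there is $T\in\mathbb R^{n\times m}$ of rank $m$ with
\[
(L^{-1})_T(\diag z)=\diag(\widehat Mz)\qquad\text{for all }z\in\mathbb R^m.
\]
\end{lem}

\begin{proof}
For each $f$, assign distinct columns of a $4\times4$ Hadamard matrix to the indices in its support. For $1\le j\le4$, let $u_{fj}$ have entries $\pm\sqrt{f_i/2}$, with the signs of row $j$. For $Z=\diag z$ we have
\[
u_{fj}^TZu_{fj}=\tfrac12f^Tz,\qquad \sum_ju_{fj}u_{fj}^T=2\diag f,
\]
and $u_{fj}^TZu_{f'j}=0$ for different members $f,f'$ of one family.

Let $\phi$ be the sum of all the vectors $f$, so that $\phi_i\le8\sqrt n$. Define $\vartheta_i>0$ by $32\vartheta_i^2+4\phi_i\vartheta_i=\Delta_{ii}$. Then $n^{-3/2}/64\le\vartheta_i\le1$. Denote by $R_1,\dots,R_{32}$ the matrices
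\[
\diag\vartheta+\sum_{f\in\mathcal F_g}u_{fj}u_{fj}^T\qquad(1\le g\le8,\ 1\le j\le4).
\]
Expanding the products gives
\begin{equation}\label{RZR}
\sum_pR_pZR_p=\diag(\widehat Mz),\qquad \frac{n^{-3/2}}{64}I\preceq R_p\preceq3\sqrt n\,I.
\end{equation}

The $32\times32$ matrix $\mathcal C_{pq}=2a_pa_q/(a_p^2+a_q^2)$ equals $I+O(n^{-3})$. Hence
\[
\widehat R_p=\sum_q(\mathcal C^{-1/2})_{pq}R_q=R_p+O(n^{-5/2})
\]
is positive definite for large $n$. Choose the $p$-th block row $T_p$ of $T$ so that $T_p^TT_p=a_p\widehat R_p$. Since $L^{-1}$ multiplies block $(p,q)$ by $2/(a_p^2+a_q^2)$,
\[
(L^{-1})_T(Z)=\sum_{p,q}\mathcal C_{pq}\widehat R_pZ\widehat R_q=\sum_pR_pZR_p.
\]
The result follows from (\ref{RZR}).
\end{proof}

\subsection{The two-sided transformation}

In this subsection $X\mapsto AXA^T$ is monotone, $S=\frac12(A+A^T)$, and $C$ denotes absolute constants.

\begin{lem}\label{sector}
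After replacing $A$ by $-A$ if necessary,
\begin{equation}\label{sec}
|\mathrm{Im}\,x^*Ax|\le\mathrm{Re}\,x^*Ax=x^*Sx\qquad(x\in\mathbb C^n).
\end{equation}
\end{lem}

\begin{proof}
Let $K=A-S$. Monotonicity at $X=ab^T+ba^T$ reads
\[
(a^TKb)^2\le(a^TSa)(b^TSb)+(a^TSb)^2.
\]
Taking orthogonal eigenvectors shows that $S$ is semidefinite, say $S\succeq0$. We can subtract a multiple of $a$ from $b$ so that $a^TSb=0$, without changing $a^TKb$ or increasing $b^TSb$. Thus $(a^TKb)^2\le(a^TSa)(b^TSb)$ for all $a,b$. For $x=a+ib$ we get $|\mathrm{Im}\,x^*Ax|=2|a^TKb|\le a^TSa+b^TSb$.
\end{proof}

We assume (\ref{sec}) from now on. For $H\in S^n$, let $U$ and $W=\mathcal W(H)$ solve
\begin{equation}\label{UW}
U+W=H,\qquad W=AUA^T,
\end{equation}
which is the form taken by (\ref{dir}). To bound $\mathcal W$ independently of $n$, we use matrices that are small on the vectors where $A$ is small. For $0<\sigma\le\frac14$ and unit vectors $x\in\mathbb C^n$, put
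\[
\omega_A(x)=\min\{1,\ x^*Sx/\sigma^2\}^{\sigma}.
\]
For a real matrix $E$, let $|E|_A$ be the least $\beta$ such that $\|Ex\|,\|E^Tx\|\le\beta\omega_A(x)$ for all unit $x$, and $\infty$ if there is none.

\begin{lem}\label{solve}
Let $\Lambda=1+2\lceil\log_22n\rceil$ and $W_0=\mathcal W(I)$. Then
\begin{enumerate}
\item $\|W\|_F\le\|H\|_F$ and $\|U-W\|\le\Lambda\|H\|$;
\item $0\preceq W_0\preceq I$ and $\|W_0x\|\le5\sqrt{x^*Sx}$ for all $x$;
\item $|W|_A\le(C_0/\sigma)|H|_A$, with an absolute constant $C_0\ge1$.
\end{enumerate}
\end{lem}

\begin{proof}
The first inequality follows from $U\bullet W\ge0$. For the others we may assume $S\succ0$, by passing to $A+\delta I$ and letting $\delta\downarrow0$. Indeed, (\ref{sec}) is preserved, $|H|_{A+\delta I}\le|H|_A$, and the solution of (\ref{UW}) is continuous at $\delta=0$.

\emph{Part 1.} If $UWx=\lambda x$ with $x\ne0$, then $y=UA^Tx$ satisfies $y^*Ay=\lambda x^*Ax$. By (\ref{sec}), $\mathrm{Re}\,\lambda\ge0$. So every eigenvalue $z$ of $Z=\left(\begin{smallmatrix}0&U\\W&0\end{smallmatrix}\right)$ has $\mathrm{Re}\,z^2\ge0$, that is, $|\mathrm{Im}\,z|\le|\mathrm{Re}\,z|$.

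As in \cite{ka}, pass to a Schur form $Z=Z_0+Z_1$, with $Z_0$ diagonal and $Z_1$ strictly upper triangular. The matrix $Z+Z^*$ has norm $\|H\|$, so $\|Z_0-Z_0^*\|\le\|Z_0+Z_0^*\|\le\|H\|$. Its strict upper triangle is $Z_1$. Repeated bisection splits this triangle into $\lceil\log_22n\rceil$ layers, each made of rectangular blocks without common rows or columns. Each layer has norm at most $\|H\|$. Hence $\|U-W\|=\|Z-Z^*\|\le\Lambda\|H\|$.

\emph{Resolvent estimates.} The numerical ranges of $A^T$ and $A^{-1}$ lie in the sector $|\arg z|\le\pi/4$. A point $\zeta$ with $\mathrm{Re}\,\zeta\le0$ has distance at least $|\zeta|/\sqrt2$ from this sector, so both resolvents have norm at most $\sqrt2/|\zeta|$ at $\zeta$. Also $\|S^{-1/2}A^TS^{-1/2}\|\le2$ by (\ref{sec}). Fix a unit vector $x$ and put $s=x^*Sx$. For real $t$ write
\[
x=y_t+r_t,\qquad y_t=A^T(A^T+it)^{-1}x,\qquad r_t=it(A^T+it)^{-1}x.
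\]
We have
\[
\max\{y_t^*Sy_t,\ |t|\,\|y_t\|^2/\sqrt2\}\le|y_t^*(A^T+it)y_t|=|y_t^*A^Tx|\le2\sqrt{s\,y_t^*Sy_t}
\]
and $r_t^*Sr_t\le|r_t^*(A^T+it)r_t|=|t\,r_t^*x|$. Therefore
\begin{equation}\label{res}
y_t^*Sy_t\le4s,\qquad|t|\,\|y_t\|^2\le6s,\qquad\|r_t\|\le\sqrt2,\qquad r_t^*Sr_t\le\sqrt2|t|.
\end{equation}

\emph{Part 2.} For $H=I$ we have $UW=(I-W_0)W_0$, whose eigenvalues are nonnegative by the proof of part 1. Hence $0\preceq W_0\preceq I$ and $W_0=A(I-W_0)A^T\preceq AA^T$. Since $A^Tr_1=iy_1$,
\[
\|W_0x\|\le\|W_0^{1/2}x\|\le\|y_1\|+\|A^Tr_1\|=2\|y_1\|\le5\sqrt s.
\]

\emph{Part 3.} Let $|H|_A=1$. As $\sigma^{-2\sigma}\le3$, we have $\|Hy\|\le3\|y\|^{1-2\sigma}(y^*Sy)^\sigma$ for all $y$. Eq.~(\ref{UW}) gives
\[
(A^{-1}-it)W+W(A^T+it)=HA^T.
\]
Multiply by the two resolvents and integrate over $t\in\mathbb R$. Each resolvent has principal value integral $\pi I$, so we obtain the classical integral formula (see \cite{ro})
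\[
2\pi Wx=\int_{-\infty}^\infty(A^{-1}-it)^{-1}Hy_t\,dt.
\]
For $|t|\ge s$, (\ref{res}) bounds the integrand by $Cs^\sigma(s/|t|)^{1/4}/|t|$, which contributes at most $Cs^\sigma$. For $|t|\le s$ substitute $y_t=x-r_t$. The term with $r_t$ is at most $C|t|^{\sigma-1}$ and contributes at most $Cs^\sigma/\sigma$. For the term with $x$, moving the contour to the left semicircle of radius $s$ gives $\|\int_{-s}^s(A^{-1}-it)^{-1}dt\|\le\sqrt2\pi$, while $\|Hx\|\le3s^\sigma$. Thus $\|Wx\|\le Cs^\sigma/\sigma$.

It remains to show $\|W\|\le C/\sigma$. Let $\Pi$ be the spectral projector of $A^TA$ for the eigenvalues above 4. Unit vectors in $\ker\Pi$ have $s\le2$, so $\|W(I-\Pi)\|\le C/\sigma$. Also $W=H-A^{-1}WA^{-T}$ gives $\|\Pi W\Pi\|\le1+\|W\|/4$. Since $W$ is symmetric, $\|W\|\le2C/\sigma+1+\|W\|/4$.
\end{proof}

Now let $\|\cdot\|_\circ$ be either $\|\cdot\|_F$ or $\lambda\|\cdot\|$ with $\lambda\ge1$, and define a norm on real matrices by
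\[
[E]_A=\inf\{|E'|_A+\|E''\|_\circ:\ E=E'+E''\}.
\]
Multiplying out two such decompositions shows that
\begin{equation}\label{alg}
\|E\|\le[E]_A=[E^T]_A,\qquad[E_1FE_2]_A\le[E_1]_A\,\|F\|\,[E_2]_A.
\end{equation}
Hence the formal sums $\beta I+E$, with norm $|\beta|+[E]_A$, form a Banach algebra $\mathcal A$. We call $\beta$ the \emph{scalar part}; it is multiplicative. A decomposition of a symmetric matrix can be symmetrized, so Lemma~\ref{solve} gives
\begin{equation}\label{kappa}
[W_0]_A\le5,\qquad[\mathcal W(H)]_A\le\kappa[H]_A,\qquad
\kappa=\begin{cases}C_0/\sigma&\text{if }\|\cdot\|_\circ=\|\cdot\|_F,\\ \max\{C_0/\sigma,\Lambda\}&\text{if }\|\cdot\|_\circ=\lambda\|\cdot\|.\end{cases}
\end{equation}
The scaling changes at every step, so we must compare the norms of congruent matrices.

\begin{lem}\label{change}
Let $0\le\gamma\le\frac14$ and $A'=G^TAG$.
\begin{enumerate}
\item If $[G-I]_A\le\gamma$, then $[E]_{A'}\le(1+C\gamma)[E]_A$.
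\item If $G=g(I+\xi W_0)$ with $|g-1|,|\xi|\le\gamma$, then $[E]_{A'}\le(1+C\sigma\gamma)[E]_A$.
\end{enumerate}
\end{lem}

\begin{proof}
For a unit vector $x$ put $y=Gx/\|Gx\|$ and $s'=\mathrm{Re}\,x^*A'x$. In both cases $y^*Sy\le(1+C\gamma)s'$, and hence $\omega_A(y)\le(1+C\sigma\gamma)\omega_{A'}(x)$.

In the first case this gives $[G^TFG]_{A'}\le(1+C\gamma)[F]_A$ for every $F$. Take $F=G^{-T}EG^{-1}$, for which the Neumann series in $\mathcal A$ gives $[F]_A\le(1-\gamma)^{-2}[E]_A$.

In the second case it suffices to compare $|E|_{A'}$ with $|E|_A$. If $s'\ge\sigma^2$, then $\omega_{A'}(x)=1$ and $\|Ex\|\le|E|_A$. Otherwise, note that $x$ is the normalization of $y-\xi(I+\xi W_0)^{-1}W_0y$. By Lemma~\ref{solve},
\[
\|x-y\|\le C\gamma\sqrt{s'}=C\sigma\gamma(s'/\sigma^2)^{1/2}\le C\sigma\gamma\,\omega_{A'}(x).
\]
Now use $\|Ex\|\le|E|_A(\omega_A(y)+\|x-y\|)$. The same applies to $E^T$.
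\end{proof}

\section{Complexity Analysis for the Lyapunov Transformation}

\subsection{An estimation of the step sizes}

Fix $\theta$ and put
\[
v_*=\sqrt{\frac{1-\theta/2}{1-\theta}}>1,\qquad h_*=h(v_*)\in(0,2),\qquad b=\frac{\theta}{256}.
\]
By Lemma~\ref{basic}, the gap stays large while the sum of the step sizes is small. We therefore estimate this sum.

\begin{definition}
A $k$-run of $L$ is a sequence of $k$ steps from $(X^0,Y^0)=(I,I)$, with arbitrary parameters $\mu_j\in(0,1-\theta]$ and sizes $\alpha_j\ge0$. Its length is $\sum_j\alpha_j$. It is $\gamma$-bounded if $\mu_j\ge\gamma$, $\alpha_j\le1/\gamma$, and the eigenvalues of every $X^jY^j$ lie in $[\gamma,1/\gamma]$. We call $L$ $k$-slow if for each $\gamma>0$ there is an invertible $T$ such that all $\gamma$-bounded $k$-runs of $L_T$ have length less than $\theta/4$.
\end{definition}

\begin{lem}\label{transfer}
If $L$ is invertible and $k$-slow, then $L^{-1}$ is $k$-slow. If $T\in\mathbb R^{n\times m}$ has rank $m$ and $L_T$ is $k$-slow, then $L$ is $k$-slow.
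\end{lem}

\begin{proof}
The first claim follows from Lemma~\ref{basic}, since $(L_T)^{-1}=(L^{-1})_{T^{-T}}$ for invertible $T$.

For the second, fix $\gamma$. After multiplying $T$ on the right by an invertible matrix, all $\gamma$-bounded $k$-runs of $L_T$ have length less than $\theta/4$. Complete $T$ to an invertible matrix $(T,T')$ and put $T(t)=(T,tT')$. As $t\downarrow0$, $L_{T(t)}$ tends to the monotone transformation $L_0(Z)=\diag(L_T(Z_{11}),0)$.

Suppose that for every $t>0$ there is a $\gamma$-bounded $k$-run of $L_{T(t)}$ of length at least $\theta/4$. Monotonicity gives $(X^j-I)\bullet(Y^j-I)\ge0$, so $\Tr X^j+\Tr Y^j\le n+n/\gamma$. Along a sequence $t\downarrow0$, all iterates, parameters and sizes therefore converge. The limiting iterates are positive definite, because their products are nonsingular. By continuity they form a $\gamma$-bounded run of $L_0$. By uniqueness of the direction this run is block diagonal. Its first blocks form a $\gamma$-bounded $k$-run of $L_T$ of length at least $\theta/4$, a contradiction.
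\end{proof}

We now construct a slow vector problem. Let $N=2^d\ge1/b$. Take chain variables $x_1,\dots,x_N$, and a variable $t_a$ for each node $a$ of a complete binary tree with $N$ leaves. Write $x_0=-t_{\rm root}$, and let $a',a''$ be the children of $a$. Define
\begin{equation}\label{q}
\begin{split}
q={}&\sum_{i=1,3,\dots,N-1}\Big[N(x_i+bx_{i-1}-bx_{i+1})^2+\frac{x_{i-1}^2+x_{i+1}^2}N\Big]\\
&+\sum_{a\text{ not a leaf}}\Big[N\Big(t_a-\frac{t_{a'}+t_{a''}}{\sqrt2}\Big)^2+\frac{t_{a'}^2+t_{a''}^2}N\Big].
\end{split}
\end{equation}
Each bracket is a positive definite form in three variables. Minimizing $q$ over the tree variables that are not leaves gives a positive definite form in $2N$ variables. Let $M$ be its matrix.

The tree ties a constant decrease at the leaves to a displacement of order $\sqrt N$ at the start of the chain. We show that $k$ steps can produce only a displacement $O(k)$ there.

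\begin{lem}\label{chain}
Let $L$ be monotone on $S^{2N}$ with $L(\diag x)=\diag(Mx)$ for all $x$, and let $k=\lfloor b^2h_*\sqrt N/8\rfloor$. Then every $k$-run of $L$ has length at most $4b$. In particular, $L$ is $k$-slow.
\end{lem}

\begin{proof}
By uniqueness of the direction, the iterates are diagonal, $X=\diag x$ and $Y=\diag y$. By the symmetry of the tree, all leaves carry the same pair $(x_*,y_*)$. A hat denotes the change since the start, so that $\hat y=M\hat x$, and $\delta$ denotes the change in one step. In every coordinate, (\ref{dir2}) reads
\begin{equation}\label{scalar}
\frac{\delta x_i}{x_i}+\frac{\delta y_i}{y_i}=-\alpha h(v_i),\qquad v_i=\sqrt{x_iy_i/\mu}.
\end{equation}
If $x_i,y_i\ge1-\theta/4$, then $v_i\ge v_*$ and $h_*\le h(v_i)<2$.

\emph{The linear relations.} Extend $\hat x$ to the eliminated variables by their minimizing values. On the chain put $(z_i,w_i)=(x_i,y_i)$ for even $i$ and $(z_i,w_i)=(y_i,x_i)$ for odd $i$. With $\hat z_0=\hat x_0$ and $\hat z_{N+1}=0$, differentiating (\ref{q}) gives
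\begin{equation}\label{three}
\hat w_i=b(\hat z_{i+1}-\hat z_{i-1})+\eta_i\hat z_i,\qquad\eta_i\in\{1/N,2/N\},\quad1\le i\le N.
\end{equation}
The extended vector has a common value $2^{-l/2}p_l$ at depth $l$ of the tree, and the second sum in (\ref{q}) equals $\sum_{l=1}^d[N(p_l-p_{l-1})^2+p_l^2/N]$. Here $p_0=-\hat z_0$ and $p_d=\sqrt N\hat x_*$. Put $\nu_0=-b\hat z_1$, $\nu_l=N(p_l-p_{l-1})$ for $1\le l\le d$, and $\nu_{d+1}=\sqrt N\hat y_*$. Differentiating with respect to $p_l$ gives
\[
\nu_{l+1}=\nu_l+p_l/N\quad(0\le l\le d),\qquad p_l=p_{l-1}+\nu_l/N\quad(1\le l\le d).
\]
All coefficients are positive and $(1+1/N)^{2d+1}\le2$. Therefore
\begin{equation}\label{leaf}
\hat x_*,\ \hat y_*\ \ge\ -\frac2{\sqrt N}\max\{\hat z_0,\hat z_1,0\}.
\end{equation}

\emph{The induction.} We claim that after $j\le k$ steps
\begin{equation}\label{ind}
x_*,y_*\ge1-bh_*,\qquad\sum_{l<j}\alpha_l\le4b,\qquad|\hat z_i|,|\hat w_i|\le\theta/4\quad(i>2j).
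\end{equation}
This is clear for $j=0$. Assume it up to some $j<k$. In step $l\le j$ and for $i>2l$, the two fractions in (\ref{scalar}) exceed $-1$ and have nonpositive sum. Hence
\begin{equation}\label{double}
|\delta z_i|<z_i\le5/4.
\end{equation}

Consider iterate $j+1$, and put $m_i=\max\{\hat z_i,\hat z_{i+1},0\}$. By (\ref{double}), $m_{2j+1}\le2$. Since $\hat w_i>-1$, Eq.~(\ref{three}) gives $m_{i-1}\le(1+\frac2{bN})m_i+\frac1b$. Thus
\[
m_0\le\Big(1+\frac2{bN}\Big)^{2k}\Big(2+\frac{2k-1}b\Big)\le\frac{4k}b.
\]
Now (\ref{leaf}) gives the first assertion of (\ref{ind}) for $j+1$. Summing (\ref{scalar}) at a leaf, and using $\log(1+u)\le u$, gives the second:
\[
h_*\sum_{l\le j}\alpha_l\le-\log(x_*y_*)\le-2\log(1-bh_*)\le4bh_*.
\]

For the third, fix a step $l\le j$ and let $u_r=\max\{|\delta z_i|:i\ge2l+1+r\}$. Then $u_0\le2$. For $i\ge2l+2+r$, Eq.~(\ref{three}) gives $|\delta w_i|\le4bu_r$, and (\ref{scalar}) gives $|\delta z_i|\le4\alpha_l+2|\delta w_i|$. Hence $u_{r+1}\le4\alpha_l+8bu_r$, and so $u_r\le8\alpha_l+2(8b)^r$. Summing over $l\le j$, we obtain for $i\ge2j+2$
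\[
|\hat z_i|\le8\cdot4b+2\sum_{r\ge1}(8b)^r\le64b=\theta/4.
\]
By (\ref{three}), $|\hat w_i|\le\theta/4$ for $i\ge2j+3$. This completes the induction.
\end{proof}

\subsection{Iteration bound}

\begin{thm}\label{lower}
Let $\psi$ satisfy (\ref{h}) and let $0<\theta<1$. There are $c>0$ and $n_0$, depending only on $\psi$ and $\theta$, with the following property. For all $n\ge n_0$ and $\overline\Psi>0$ there are a matrix $B$ and a strictly feasible pair with $X^0Y^0=I$ for the SDLS problem (\ref{sdls}) with $A=A_n$, such that every execution of Algorithm~1 from this pair that keeps $\Psi(V)\le\overline\Psi$ satisfies
\begin{equation}\label{gap}
\Tr(X^jY^j)>(1-\theta/2)\Tr(X^0Y^0)\qquad\text{for all }j\le c\sqrt n.
\end{equation}
Here $j$ counts all steps taken. Such an execution takes more than $c\sqrt n$ steps if $\epsilon\le n/(2\varrho(\tau/n)^2)$. If moreover $\tau\le n\psi(v_*)$, then its first outer iteration alone takes more than $c\sqrt n$ steps.
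\end{thm}

\begin{proof}
Let $N$ be the largest power of two with $160N\le n$, and let $k$ be as in Lemma~\ref{chain}. Then $k\ge c\sqrt n$ for large $n$. We first show that the Lyapunov transformation $L$ of $A_n$ is $k$-slow.

Each bracket of (\ref{q}) has the form
\[
q_r(\xi)=N(\xi_1+\beta_2\xi_2+\beta_3\xi_3)^2+(\xi_2^2+\xi_3^2)/N,\qquad|\beta_2|,|\beta_3|\le1,
\]
so $q_r(\xi)\ge\|\xi\|^2/(4N)$. Introduce a new variable $u_r$ for this bracket and add $N(u_r+\xi_1+\xi_2+\xi_3)^2$ to it. The resulting $4\times4$ matrix has entries in $[0,3N]$ and dominates $I/(20N)$. By Theorem~\ref{cp}, it is $I/(20N)$ plus four matrices $ff^T$ with $f\in[0,\sqrt{3N}]^4$.

Every variable occurs in one or two brackets, and the graph joining brackets with a common variable is a tree. So the brackets fall into two classes, each with pairwise disjoint sets of variables. The matrix $\widehat M$ of the enlarged form has order $m<5N$, and therefore satisfies the assumptions of Lemma~\ref{embed}. Minimizing over the $u_r$ restores $q$. Hence $M$ is a Schur complement of $\widehat M$, that is, $M^{-1}=J^T\widehat M^{-1}J$ for a matrix $J$ that selects $2N$ coordinates.

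Take $T$ from Lemma~\ref{embed}, and put $\mathcal K=(L^{-1})_T$ and $\mathcal K'=(\mathcal K^{-1})_J$. Both are self-adjoint and positive definite. They map diagonal matrices to diagonal matrices, where they act by $\widehat M$ and $M^{-1}$ respectively. By Lemma~\ref{chain}, $(\mathcal K')^{-1}$ is $k$-slow. By Lemma~\ref{transfer}, so are $\mathcal K'$, $\mathcal K^{-1}$, $\mathcal K$, $L^{-1}$ and $L$, in this order.

Choose $R\ge1$ such that $\psi(t)\le\overline\Psi$ implies $1/R\le t\le R$, and put $\gamma=\min\{h_*/2,1/(2R^4)\}$. Let $T_0$ be the invertible matrix that slowness of $L$ provides for $\gamma$. Set
\[
X^0=T_0T_0^T,\qquad Y^0=(X^0)^{-1},\qquad Q=Y^0-L(X^0),\qquad B=-A_n^{-1}Q.
\]
Then $\mu^0=1$, and every step uses a parameter $\mu_l\le1-\theta$.

Suppose that $j\le k$ is the first index with $\sum_{l<j}\alpha_l\ge\theta/4$. For $l<j$, Lemma~\ref{basic} gives $\Tr(X^lY^l)>(1-\theta/2)n$. Hence $\mu_l\ge1/(2R^2)$, and $\lambda_1(V)\ge v_*$ before step $l$. Adding $V+\alpha_lD_X\succ0$ and $V+\alpha_lD_Y\succ0$ gives $2V-\alpha_l\psi'(V)\succ0$, so $\alpha_l<2/h_*$. The eigenvalues of $X^lY^l$ for $l\le j$ lie in $[1/(2R^4),R^2]$. After scaling by $T_0$ and appending steps of size zero, we have a $\gamma$-bounded $k$-run of $L_{T_0}$ of length at least $\theta/4$. This is impossible, and (\ref{gap}) follows from part 3 of Lemma~\ref{basic}.

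The last two claims follow from part 4 of that lemma. At termination, $\Tr(XY)<\epsilon\varrho(\tau/n)^2\le n/2$. In the first outer iteration, (\ref{gap}) implies $\Psi(V)>n\psi(v_*)$.
\end{proof}

The value of $\Psi$ just after an update of $\mu$ is bounded in terms of $\psi,n,\theta,\tau$. Taking this bound as $\overline\Psi$, one instance serves for all rules that do not increase $\Psi$. These include the default step of \cite{abb}, backtracking, exact line search, and descent rules that choose all step sizes with full knowledge of the data.

\section{Complexity Analysis for the Two-Sided Transformation}

Let $L(X)=AXA^T$ be monotone. Then $L_D$ is the two-sided transformation of $\tilde A=D^TAD$, so Sec.~3.2 applies to $\tilde A$ at every iterate. An update of $\mu$ changes neither $\tilde A$ nor the \emph{spread}
\[
\rho(V)=\log\big(\lambda_1(V)/\lambda_n(V)\big).
\]
Fix $\Gamma>1$. In this section, constants depend only on $\psi$ and $\Gamma$.

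\subsection{An estimation of the step size}

\begin{lem}\label{spread}
There are $c_1,c_2>0$ with the following property. If $\|\log V\|\le\log\Gamma$ and $\rho=\rho(V)$, then the step size $\alpha=c_1\rho/(1+\Lambda\rho)^2$ is feasible, and
\[
\rho(V_+)\le(1-c_2\alpha)\rho,\qquad\|\log V_+\|\le\|\log V\|.
\]
\end{lem}

\begin{proof}
Put $F=V-\frac\alpha2\psi'(V)$ and $R=\frac12(D_X-D_Y)$, so that $V+\alpha D_X=F+\alpha R$ and $V+\alpha D_Y=F-\alpha R$. The matrix $\psi'(V)$ is within $C\rho$ of a bounded multiple of $I$. Parts 1 and 2 of Lemma~\ref{solve} give $\|R\|\le C(1+\Lambda\rho)$. So $\alpha\|R\|\le Cc_1$, and the step is feasible for small $c_1$.

The eigenvalues of $V_+^2$ are those of $(F+\alpha R)(F-\alpha R)$. Being real, they lie between the extreme eigenvalues of its symmetric part $F^2-\alpha^2R^2$. Put $s_i=\log\lambda_i(V)$ and $\varphi(s)=s+\log(1-\frac\alpha2h(e^s))$. By (\ref{h}), there is $c_2>0$ such that $0\le\varphi'\le1-2c_2\alpha$ on $[-\log\Gamma,\log\Gamma]$ for all small $\alpha$. Also $\varphi(0)=0$ and $\alpha^2\|R\|^2\le Cc_1\alpha\rho$. For small $c_1$, the eigenvalues of $\log V_+$ therefore lie in $[\varphi(s_n)-c_2\alpha\rho,\ \varphi(s_1)]$. Both claims follow, since $\rho\le2\|\log V\|$.
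\end{proof}

Once $V$ is close to a multiple of $I$, longer steps are possible.

\begin{lem}\label{step}
There are $\sigma\in(0,\frac14]$, $c_3\in(0,\frac12]$ and $c_4,C_1>0$ with the following property, for each choice of $\|\cdot\|_\circ$ and the corresponding $\kappa$ in (\ref{kappa}). Let
\[
V=v(I+E),\qquad\ell=|\log v|\le\log\Gamma,\qquad e=[E]_{\tilde A}\le c_3/\kappa,\qquad0<\alpha\le c_3/\kappa.
\]
Then the step is feasible, and $V_+=v_+(I+E_+)$ with
\[
|\log v_+|\le(1-c_4\alpha)\ell,\qquad[E_+]_{\tilde A_+}\le(1-2c_4\alpha)e+C_1\alpha^2\ell^2.
\]
\end{lem}

\begin{proof}
We compute in the algebra $\mathcal A$ of $\tilde A$. The constants in $O(\cdot)$ do not depend on $\sigma$, $\kappa$ or $c_3$. Write $h=h(v)$, so that $|h|\le C\ell$. Taylor's formula and (\ref{alg}) give
\[
-\psi'(V)/v=-hI+H,\qquad H=-\psi''(v)E+O(e^2),
\]
where $H$ has scalar part zero. We regard $D_Y/v=-hW_0+\mathcal W(H)$ as an element with scalar part zero. Then $\bar X=(V+\alpha D_X)/v$ and $\bar Y=(V+\alpha D_Y)/v$ have scalar parts $1-\alpha h$ and $1$, and (\ref{kappa}) gives
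\begin{align}
\tfrac12(\bar X+\bar Y)&=(1-\tfrac\alpha2h)I+(1-\tfrac\alpha2\psi''(v))E+O(\alpha e^2),\label{mean}\\
Z:=\bar X-\bar Y&=-\alpha h(I-2W_0)+O(\alpha\kappa e).\label{diff}
\end{align}
In particular $\bar X,\bar Y=I+O(e+\alpha)$, so the step is feasible for small $c_3$.

Let $G=(\bar X(\bar Y\bar X)^{-1/2})^{1/2}$, the symmetric square root of the scaling matrix of $(\bar X,\bar Y)$. We may take $D_+=DG$, and then
\[
\tilde A_+=G\tilde AG,\qquad V_+/v=G\bar YG=G^{-1}\bar XG^{-1}.
\]
The binomial series expresses $G$ as a power series in the noncommuting variables $\bar Y-I$ and $Z$. It converges absolutely on a fixed ball in any Banach algebra. Since $G=I$ when $Z=0$, each nonconstant term contains $Z$, and the linear term is $Z/4$. Hence
\begin{equation}\label{G}
G=I+\tfrac14Z+O\big((e+\alpha)\|Z\|_{\mathcal A}\big).
\end{equation}
Averaging the two formulas for $V_+$ gives
\[
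V_+/v=\tfrac12(\bar X+\bar Y)-\tfrac12\big((G-I)Z+Z(G-I)\big)+O(\|Z\|_{\mathcal A}^2)=\tfrac12(\bar X+\bar Y)+O(\|Z\|_{\mathcal A}^2).
\]
The scalar parts of $G$ and $V_+$ are $g=(1-\alpha h)^{1/4}$ and $v_+=v\sqrt{1-\alpha h}$. The bound on $|\log v_+|$ follows from (\ref{h}). By (\ref{mean}) and (\ref{diff}),
\[
E_+=\frac{1-\frac\alpha2\psi''(v)}{\sqrt{1-\alpha h}}\,E+O\big(\alpha e^2+\alpha^2\ell^2+\alpha^2\kappa^2e^2\big).
\]
As $\psi''(v)=h+vh'(v)$, the fraction is $1-\frac\alpha2vh'(v)+O(\alpha^2)$. Let $c_0>0$ be the minimum of $th'(t)/2$ on $[1/\Gamma,\Gamma]$. Using $\kappa e,\kappa\alpha\le c_3$, we obtain
\begin{equation}\label{old}
[E_+]_{\tilde A}\le\big(1-c_0\alpha+Cc_3\alpha\big)e+C\alpha^2\ell^2.
\end{equation}

It remains to change the norm. Write $G=G_0G_1$ with $G_0=g(I+\frac12\alpha hW_0)$. By (\ref{diff}) and (\ref{G}), $G_1$ has scalar part 1 and
\[
[G_1-I]_{\tilde A}\le C\alpha(\alpha+\kappa e)\le Cc_3\alpha.
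\]
Apply part 2 of Lemma~\ref{change} to $G_0$, and then part 1 to $G_1$ and the matrix $G_0\tilde AG_0$. Part 2 also carries the bound on $G_1-I$ over to the norm of that matrix. This gives
\[
[E_+]_{\tilde A_+}\le(1+C\sigma\alpha)(1+Cc_3\alpha)[E_+]_{\tilde A}.
\]
Together with (\ref{old}), this proves the lemma once $\sigma$ and $c_3$ are small enough.
\end{proof}

\subsection{Iteration bound}

\begin{thm}\label{upper}
Let $\psi$ satisfy (\ref{h}), and fix $\theta\in(0,1)$, $\tau_0>0$ and $\rho_0\ge2$. Let $L(X)=AXA^T$ be monotone, $n\ge2$, $1\le\tau\le\tau_0n$ and $\epsilon\le n\mu^0/2$. Suppose that the starting point of Algorithm~1 has spread at most $\rho_0$. With the step sizes given in the proof, the total number of steps is
\[
O\Big((\log n)^2+\log\Big(2+\frac n\tau\Big)\log\frac{n\mu^0}\epsilon\Big).
\]
If $X^0Y^0=\mu^0I$, one constant step size gives $O(\log(2+n/\tau))$ steps in every outer iteration. All constants depend only on $\psi,\theta,\tau_0,\rho_0$.
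\end{thm}

\begin{proof}
Take $\Gamma=\exp(\rho_0)\varrho(\tau_0)/\sqrt{1-\theta}$. The steps are divided into three phases, and each phase may extend over several updates of $\mu$.

The spread will never exceed $\rho_0$: it decreases in the first phase, and afterwards $\|E\|\le\frac12$. Before an update, $\Psi(V)\le\tau_0n$ implies $\lambda_n(V)\le\varrho(\tau_0)$. So after the update, the eigenvalues of $V$ and the scalar $v$ are at most $\Gamma$. An update only increases these numbers and leaves $E$ unchanged. Initially $\lambda_n(V)\ge\exp(-\rho_0)\ge1/\Gamma$. Hence the conditions involving $\Gamma$ in Lemmas~\ref{spread} and~\ref{step} hold whenever we use them.

For given $\kappa$ put $r_\kappa=c_3/\kappa$ and $\alpha_\kappa=c_5r_\kappa$, where the constant $c_5\in(0,1]$ is so small that $C_1c_5(\log\Gamma)^2\le c_4$ and $c_4c_5\le1$. For the step size $\alpha_\kappa$, Lemma~\ref{step} gives
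\begin{equation}\label{inv}
[E]_{\tilde A}\le r_\kappa\quad\Longrightarrow\quad[E_+]_{\tilde A_+}\le(1-c_4\alpha_\kappa)r_\kappa.
\end{equation}
Let $\kappa_1=\max\{C_0/\sigma,\Lambda\}=\Theta(\log n)$ and $\kappa_2=C_0/\sigma$.

\emph{First phase.} Use Lemma~\ref{spread} while $\rho>\log(1+r_{\kappa_1})$. Each step lowers $\rho$ by at least $c_1c_2\rho^2/(1+\Lambda\rho)^2=\Omega(\Lambda^{-2})$. So there are $O((\log n)^2)$ such steps. At the end, $v=\lambda_n(V)$ gives $\|E\|\le r_{\kappa_1}$.

\emph{Second phase.} Use the step size $\alpha_{\kappa_1}=\Theta(1/\log n)$ and the norm $\|\cdot\|_\circ=\lambda\|\cdot\|$, starting with $\lambda=1$. By (\ref{inv}), after each step we may divide $\lambda$ by $1-c_4\alpha_{\kappa_1}$ and keep $[E]_{\tilde A}\le r_{\kappa_1}$. After $O((\log n)^2)$ steps we have $\lambda\ge\sqrt n$, and so $\|\cdot\|_F\le\lambda\|\cdot\|$. Then $[E]_{\tilde A}\le r_{\kappa_1}\le r_{\kappa_2}$ also holds for $\|\cdot\|_\circ=\|\cdot\|_F$.

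\emph{Third phase.} Use $\|\cdot\|_\circ=\|\cdot\|_F$ and the constant step size $\alpha_{\kappa_2}$. Put $\chi=1-c_4\alpha_{\kappa_2}$. By Lemma~\ref{step} and induction, after $j$ steps of this phase with the same $\mu$,
\[
|\log v|\le\chi^j\log\Gamma,\qquad[E]_{\tilde A}\le\chi^jr_{\kappa_2}.
\]
Therefore $\Psi(V)\le Cn\chi^{2j}$, and each inner loop ends within $O(\log(2+n/\tau))$ steps.

There are $O(\log(n\mu^0/\epsilon))$ outer iterations, which gives the total. A central starting point has $E=0$ and enters the third phase at once.
\end{proof}

If $\tau=O(1)$, as in the experiments of \cite{abb}, every admissible starting point has bounded spread. If $\tau=\Theta(n)$, the bound is $O((\log n)^2+\log(n\mu^0/\epsilon))$. Its second term is optimal for Algorithm~1, because part 4 of Lemma~\ref{basic} allows only a bounded number of consecutive updates without a step.

\section{Conclusion}

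The two classes on which the algorithm of \cite{abb} was tested have different worst cases. For a fixed $\theta$, a central starting point and a threshold equal to a small multiple of $n$, one update costs $O(1)$ steps for every monotone two-sided transformation. Under the same conditions it can cost $\Omega(\sqrt n)$ steps for semidefinite least squares, with any descent rule. Changing the kernel within the class (\ref{h}) does not alter either statement.

Our lower bound concerns a constant-factor reduction of the gap. We have not shown that it can be multiplied by $\log(1/\epsilon)$ on a single instance. We also leave open whether the term $(\log n)^2$ in Theorem~\ref{upper} is necessary.

\end{document}
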